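# Broadcasting on Trees Near Criticality: A Criterion for Continuity and Infinitely Many Critical Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A symbol from a finite alphabet is broadcast down the $d$-ary tree through a channel with positive entries. We study belief propagation (BP) fixed points as the noise level crosses the Kesten–Stigum (KS) threshold. We assume that the critical eigenvalues have no Jordan blocks, which holds for all reversible channels. A finite-dimensional matrix inequality attaches a number $\gamma$ to the channel. If $\gamma>1$, the KS bound is not tight, and the information carried by a vanishing fraction of revealed labels jumps at the threshold. If $\gamma<1$, this information grows linearly in the distance $\tau$ from the threshold, and the posterior is asymptotically Gaussian with a covariance determined by a quadratic matrix equation. For a simple critical eigenvalue, and for Potts channels, we expand to all orders: unless every coefficient vanishes, the information either jumps or grows as $\tau^{1/k}$ for an integer $k$. Every $k$ occurs, with noiseless leaves, for suitable channels on trees of large degree. The ferromagnetic four-state Potts channel has $k=2$ for every $d$.**

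## I. Introduction

Fix $d\ge2$ and an alphabet $\mathcal X$ of size $r$. Let $M$ be a stochastic matrix on $\mathcal X$ with positive entries and stationary law $\pi$. We take $M$ to be at the KS threshold, meaning that $d|\lambda_2(M)|^2=1$. The noise level is varied along the path
$$M_\theta=\theta M+(1-\theta)\mathbf 1\pi,\qquad \tau\triangleq d|\lambda_2(M_\theta)|^2-1=\theta^2-1 .$$
Here $0\le\theta\le\theta_+$, with $\theta_+>1$ fixed and close to $1$. The root of the infinite $d$-ary tree receives a label $X_0\sim\pi$, and each edge applies $M_\theta$ independently. *Reconstruction* is possible if the labels at depth $h$ retain information about $X_0$ as $h\to\infty$. This is always the case for $\tau>0$ [1].

For the binary symmetric channel, reconstruction is impossible when $\tau\le0$ [2]. Strengthening a result of [4], Yu and Polyanskiy [3] showed that the non-trivial BP fixed points are asymptotically Gaussian as $\tau\to0^+$. They deduced that the information is asymptotically linear in $\tau$, and later proved that the fixed point is unique [5].

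Other channels may allow reconstruction below the threshold [6]. This has been examined family by family: Potts channels [7], [10], asymmetric binary channels [8], and channels with two mutation rates [9]. Those papers expand the BP recursion to second or third order. Ricci-Tersenghi, Semerjian and Zdeborová [12] used low-order expansions, non-rigorously, to sort transitions into continuous and discontinuous types.

This work gives one rigorous criterion that needs neither symmetry, nor reversibility, nor large degree. It also shows that the Gaussian law of [3] persists for small fixed points of general channels, while the exponent of [3] is only the first in an infinite list.

### A. BP recursion

Give $\mathbb C^{\mathcal X}$ the inner product and norm $\|\cdot\|$ of $L^2(\pi)$, and let $\mathcal E=\{f:\pi f=0\}$. An observation $Y$ is described by the law $\mu$ of the function
$$m(x)=\mathbb P[X_0=x\mid Y]/\pi(x)-1 .$$
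The possible laws are the mean-zero laws on the simplex $\{m\in\mathcal E:m\ge-1\}$, and they form a compact convex set. We write $\delta_0$ for the trivial law and $\iota$ for the law of $Y=X_0$. Let $s(\mu)=\mathbb E\|m\|^2$ be the $\chi^2$-information and $I(\mu)$ the mutual information. Then
$$I\asymp s,\qquad I=\tfrac12s+O(\mathbb E\|m\|^3).\tag{1}$$

Let $m_1,\dots,m_d$ be i.i.d. with law $\mu$, and put
$$v_i=\theta Mm_i,\qquad L=\prod_{i=1}^d(1+v_i),\qquad Z=\pi L .$$
By Bayes' rule, one level of the tree turns $\mu$ into the law $\mathcal T_\theta\mu$ defined by
$$\int F\,d\mathcal T_\theta\mu=\mathbb E[Z\,F(L/Z-1)].$$
If each label is also revealed with probability $\eta$, the operator becomes $\mathcal T_{\theta,\eta}\mu=(1-\eta)\mathcal T_\theta\mu+\eta\iota$.

Write $\mu\preceq\mu'$ if the first observation can be simulated from the second. By Blackwell's theorem this is the convex order, so monotone sequences converge. We call a law *symmetric* if it is invariant under all permutations of $\mathcal X$ that preserve $M$.

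**Proposition 1.** *The limits*
$$\mu^+_\theta=\lim_{h\to\infty}\mathcal T_\theta^h\iota,\qquad \mu^-_\theta=\lim_{\eta\to0^+}\lim_{h\to\infty}\mathcal T_{\theta,\eta}^h\delta_0$$
*exist and are symmetric fixed points of $\mathcal T_\theta$. Every fixed point of $\mathcal T_\theta$ is $\preceq\mu_\theta^+$. Every fixed point of $\mathcal T_{\theta',\eta}$ with $\theta'\ge\theta$ and $\eta>0$ is $\succeq\mu^-_\theta$. Moreover, $\mu^+_\theta\to\mu_1^+$ as $\theta\downarrow1$.*

*Proof.* The law $\mathcal T_{\theta,\eta}\mu$ is jointly continuous and is monotone in each of $\mu,\eta,\theta$. For monotonicity in $\theta$, note that lowering $\theta$ amounts to sometimes replacing a child's observation by an independent sample. The claims follow by taking monotone limits. For the last one, $\lim_{\theta\downarrow1}\mu_\theta^+$ is a fixed point of $\mathcal T_1$ that dominates $\mu_1^+$. □

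Thus $\mu^+_\theta$ describes noiseless leaves, and $\mu^-_\theta$ describes a vanishing fraction of revealed labels, as in [14]. Following [13], *robust reconstruction* is possible if, for every $\eta>0$, information survives when each label at depth $h$ is seen only with probability $\eta$.

## II. Main Results

Let $A=\sqrt d\,M|_{\mathcal E}$. Its eigenvalues $\zeta$ of modulus one are called *critical*. **Throughout, we assume that they have no nontrivial Jordan blocks.** Let $V_\zeta$ be their eigenspaces, and let $P_\zeta$ be the corresponding spectral projections of $M$ on $\mathbb C^{\mathcal X}$.

We identify a kernel $Q(x,y)$ with the operator $f\mapsto\sum_yQ(\cdot,y)f(y)\pi(y)$. So $Q^2$ is the operator square, while $Q\circ Q$ denotes the entrywise square. For kernels, $\preceq$ is the positive semidefinite order. On real symmetric kernels define
$$\Pi Q=\sum_\zeta P_\zeta QP_\zeta^* ,$$
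and let $\mathcal Q$ be the range of $\Pi$.

An element $q\in\mathcal Q$ is a sum of Hermitian blocks $q_\zeta=P_\zeta qP_\zeta^*$ acting on the spaces $V_\zeta$. The order on $\mathcal Q$ is blockwise, and $\Pi(q^2)=\sum_\zeta q_\zeta^2$. We call $q$ *definite* if each $q_\zeta$ is positive definite on $V_\zeta$.

**Definition 1.** The *skewness* of $M$ is
$$\gamma=\max\{t:\ \Pi(q\circ q)\succeq2t\,\Pi(q^2)\ \text{ for some nonzero }q\in\mathcal Q,\ q\succeq0\}.$$

**Theorem 1** (Order of the transition)**.**

*(a) Suppose $\gamma<1$. Then the equation*
$$\Pi(q^2)=q+\tfrac12\Pi(q\circ q)\tag{2}$$
*has a unique definite solution $q_*\in\mathcal Q$. As $\tau\to0^+$, under $\mu^-_\theta$ the vector $m/\sqrt\tau$ converges to $\mathcal N(0,\frac d{d-1}q_*)$ in law and in all moments, and*
$$I(\mu^-_\theta)\sim\frac{d\operatorname{tr}q_*}{2(d-1)}\,\tau .\tag{3}$$
*Robust reconstruction is impossible at $\tau=0$. If reconstruction is also impossible at $\tau=0$, then $\mu^+_\theta=\mu^-_\theta$ for all small $\tau>0$.*

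*(b) Suppose $\gamma>1$. Then reconstruction is possible for some $\tau<0$, robust reconstruction is possible at $\tau=0$, and $I(\mu^-_\theta)$ is bounded away from zero for $\tau\ge0$.*

The borderline case $\gamma=1$ is governed by higher orders. Let $q_0\in\mathcal Q$ have identity blocks, and put $D=\operatorname{tr}q_0=\sum_\zeta\dim V_\zeta$. Call $M$ *scalar* if the only symmetric elements of $\mathcal Q$ are the multiples of $q_0$. This holds when the critical spectrum is one simple real eigenvalue or one simple conjugate pair. It also holds for Potts channels.

**Theorem 2** (Critical exponents)**.** *Let $M$ be scalar. There are real numbers $a_1=\frac{(d-1)(1-\gamma)}{dD},a_2,a_3,\dots$ such that, for each $k$, every non-trivial symmetric fixed point of $\mathcal T_\theta$ with $s$ and $|\tau|$ small satisfies*
$$\tau=a_1s+\dots+a_ks^k+O(s^{k+1}).\tag{4}$$
*Suppose they do not all vanish, and let $a_k$ be the first nonzero one.*

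*(a) If $a_k>0$, then $I(\mu^-_\theta)\sim\frac12(\tau/a_k)^{1/k}$ as $\tau\to0^+$, and $m/\sqrt s\to\mathcal N(0,q_0/D)$ in law and in all moments. If reconstruction is impossible at $\tau=0$, then for all small $\tau>0$ the law $\mu^+_\theta=\mu^-_\theta$ is the only non-trivial symmetric fixed point.*

*(b) If $a_k<0$, then reconstruction is possible for some $\tau<0$, and $I(\mu^-_\theta)$ is bounded away from zero for $\tau>0$.*

**Theorem 3** (Every exponent occurs)**.** *For every $k\ge1$ and every sufficiently large $d$, there is a positive channel $M$ with one simple critical eigenvalue such that reconstruction is possible exactly when $\tau>0$, and*
$$I(\mu^+_\theta)\sim C\tau^{1/k}\qquad(\tau\to0^+)$$
*for some $C>0$. The alphabet depends only on $k$.*

The skewness is often easy to evaluate.

**Proposition 2.** *(i) If a definite $q$ satisfies $\Pi(q\circ q)=2t\,\Pi(q^2)$, then $\gamma=t$.*

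*(ii) If $M$ is reversible, then*
$$\gamma=\max_{0\ne q\in\mathcal Q,\ q\succeq0}\ \frac{\sum_{x,y}\pi(x)\pi(y)q(x,y)^3}{2\operatorname{tr}q^3}.$$

**Corollary 1.** *Let $d\ge2$, $\lambda=d^{-1/2}$ and $M=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\pi$.*

*(i) If $r\ge5$, or if $r=4$ and $\pi$ is not uniform, then reconstruction is possible below the KS threshold.*

*(ii) If $r=3$ and $\pi$ is uniform, then $I(\mu^-_\theta)\sim\frac{2d}{d-1}\tau$.*

*(iii) If $r=4$ and $\pi$ is uniform, then*
$$I(\mu^-_\theta)\sim\frac32\sqrt{\frac{3d^2\,\tau}{(d-1)(7d+36\sqrt d+7)}},$$
*and the optimal probability of guessing $X_0$ exceeds $\frac14$ by $\Theta(\tau^{1/4})$.*

*Remark 1.* In cases (ii) and (iii), reconstruction is known to be impossible at $\tau=0$ for large $d$ [7], [10]. For case (iii), the preprint [11] proves this for all $d\ge2$. Whenever these results apply, the formulas hold for noiseless leaves as well, and the non-trivial symmetric fixed point is unique just above the threshold. The Potts uniqueness criteria of [15] require a gap above the threshold.

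*Remark 2.* Suppose the critical spectrum is one simple real eigenvalue, with $P_\zeta=f\langle\cdot,g\rangle$. Then $\gamma=\pi(f^2g)^2/(2\pi(f^2))$. For $r=2$, the condition $\gamma>1$ reads $\pi(0)\pi(1)<\frac16$, as in [8], [12]. For the binary symmetric channel, $\gamma=0$ and (3) is the formula of [3]. The quotient in Proposition 2(ii) is a matrix version of the ratio of cubic couplings in the mean-field theory of Potts glasses [16].

*Remark 3.* We do not claim that $\gamma<1$ makes the KS bound tight, since a distant fixed point may exist. We leave open Jordan blocks, non-scalar channels with $\gamma=1$, and whether all the $a_k$ can vanish.

## III. Proof of the Dichotomy

Constants may depend on $M$, $d$ and the order of expansion. Put $\beta=(d-1)/d$. Fix a Euclidean norm $|\cdot|$ on $\mathcal E$ with $|\theta Mm|\le d^{-1/3}|m|$ for $\theta\le\theta_+$. This is possible because $M|_{\mathcal E}$ has spectral radius $d^{-1/2}$. Write $S_j=\mathbb E\,m^{\otimes j}$ and $u_j=\mathbb E|m|^j$.

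The moment induction below follows [3]. Bifurcation analysis of the binary recursion goes back at least to [17].

### A. Moments and the Gaussian limit

By independence,
$$\mathbb E\prod_{a=1}^jL(x_a)=\Big(\mathbb E\prod_{a=1}^j(1+v_1(x_a))\Big)^d.\tag{5}$$
Let $p$ be a homogeneous polynomial of degree $j$. Expanding $L-1$ into products of the $v_i$ gives the following fact.

(∗) $\mathbb E\,p(L-1)$ is a polynomial in the entries of $S_2,\dots,S_j$. Its linear part is $d\,\mathbb E\,p(v_1)$. Every other monomial has at least two factors, whose orders add up to at least $j$.

**Lemma 1.** *Let $n\ge4$ be even. Every fixed point of $\mathcal T_{\theta,\eta}$ with $s\le1$ and $\eta\le s^{n/2}$ satisfies $u_n=O(s^{n/2})$ and $\mathbb E\|L-1\|^n=O(s^{n/2})$.*

*Proof.* We use induction on even $j$, with $4\le j\le n$. Assume $u_{j-2}=O(s^{j/2-1})$.

Every nonlinear monomial in (∗) is then $O(s^{j/2})$. Indeed, if one factor has order at least $j-2$, boundedness of $m$ bounds it by $O(u_{j-2})$ and bounds each other factor by $O(s)$. Otherwise Jensen's inequality bounds each factor of order $i$ by $O(s^{i/2})$.

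Choose $\epsilon>0$ with $\rho=(1-\epsilon)^{1-n}2^{-1/3}<1$. Since $|L/Z-1|$ is bounded, considering $Z\ge1-\epsilon$ and $Z<1-\epsilon$ separately gives
$$Z^{1-j}|L-Z|^j\le(1-\epsilon)^{1-j}|L-Z|^j+C(Z-1)^j .$$
Both $|L-Z|^j$ and $(Z-1)^j$ are homogeneous polynomials in $L-1$. The linear parts of their expectations are $d\,\mathbb E|v_1|^j\le2^{-1/3}u_j$ and $0$. The fixed point equation now gives $u_j\le\rho u_j+O(s^{j/2})$, which completes the induction. The second claim follows from (∗). □

**Lemma 2.** *Consider non-trivial fixed points of $\mathcal T_\theta$ with $s\to0$ and $\theta\to1$. If $S_2/s\to Q$, then $m/\sqrt s\to\mathcal N(0,Q)$ in law and in all moments.*

*Proof.* By Lemma 1, every subsequence has a further subsequence converging, with all moments, to some vector $G$. Both $L-1-\sum_iv_i$ and $Z-1$ are $O(s)$ in $L^2$. Hence $G\overset{(d)}=\sum_{i=1}^dMG_i$, with $G_i$ independent copies of $G$.

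The $j$-th cumulant tensor of $G$ is therefore fixed by $dM^{\otimes j}$ on $\mathcal E^{\otimes j}$. This operator has spectral radius $d^{1-j/2}$, so all cumulants of order $j\ge3$ vanish. □

Now fix an even $n\ge4$ and set $S=(S_2,\dots,S_{n-1})$. The function $Z^{1-j}(L-Z)^{\otimes j}$ is smooth near $L=1$ and is $O(Z)$ on the positive orthant. It therefore differs from its Taylor polynomial of degree $n-1$ at $L=1$ by $O(\|L-1\|^n)$ on the whole orthant. Under the hypotheses of Lemma 1, taking expectations gives
$$S=\mathcal F(S,\theta)+e,\qquad e=O(s^{n/2}).\tag{6}$$
Here $\mathcal F$ is a polynomial map without constant term, and its linear part is $S_j\mapsto d(\theta M)^{\otimes j}S_j$.

For uniqueness we also need to compare the errors of two fixed points.

**Lemma 3.** *Let $n$ be large and even, and let $\mu\preceq\mu'$ be fixed points of $\mathcal T_\theta$ with $s=s(\mu')\le1$. Let $\Delta$ denote the value at $\mu'$ minus the value at $\mu$. Then $\Delta e=O(s^{n/2-1}\Delta s)$.*

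*Proof.* The Hessian of $|m|^n$ lies between $n|m|^{n-2}$ and $n(n-1)|m|^{n-2}$. So the convex order gives the implication
$$\|D^2F\|\le\alpha|m|^{n-2}+\alpha'\quad\Longrightarrow\quad|\Delta\mathbb EF|\le\tfrac\alpha n\Delta u_n+C\alpha'\Delta s .\tag{7}$$

Let $\Psi(m_1,\dots,m_d)$ be smooth and vanish to order $n$ at the origin. Its Hessian in $m_1$ is $O(|m_1|^{n-2}+w^{n-2})$, where $w=\sum_{i>1}|m_i|$. Change the laws of the arguments one at a time, and apply (7) and Lemma 1. This gives
$$|\Delta\mathbb E\Psi|\le C_1\Delta u_n+C_2s^{n/2-1}\Delta s.\tag{8}$$
If $\Psi$ also vanishes whenever at most one argument is nonzero, the Hessian is $O(w(|m_1|+w)^{n-3})$. By Young's inequality we may then take $C_1=\frac14$.

This applies to $\Psi=Z^{1-n}|L-Z|^n-\sum_i|v_i|^n$, which is smooth because $M_\theta$ is positive. Also, (7) gives
$$d\,\Delta\mathbb E|v_1|^n\le(n-1)d^{1-n/3}\Delta u_n\le\tfrac14\Delta u_n$$
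for large $n$. The fixed point equations thus yield $\Delta u_n=O(s^{n/2-1}\Delta s)$. Finally, apply (8) to the Taylor remainders whose expectations form $e$. □

### B. Reduction to the critical covariance

**Lemma 4.** *Let $n\ge6$ be even. There is an analytic $\mathcal Q$-valued map*
$$B(q,\theta)=\beta\,\Pi\big(\tfrac12q\circ q-q^2\big)+O(|\tau||q|^2+|q|^3)\tag{9}$$
*with the following properties. For every fixed point of $\mathcal T_{\theta,\eta}$ with $s,|\tau|$ small and $\eta\le s^{n/2}$, the kernel $q=\Pi S_2$ satisfies*
$$S=(q,0,\dots,0)+O(s^2),\qquad\tau q+B(q,\theta)=O(s^{n/2}).\tag{10}$$
*For two such fixed points in the setting of Lemma 3,*
$$\Delta S_2=\Delta q+O(s\Delta s),\qquad\Delta\big(\tau q+B(q,\theta)\big)=O(s^{n/2-1}\Delta s).\tag{11}$$

*Proof.* At $\theta=1$, the linear part of $\mathcal F$ has spectral radius below one on each $S_j$ with $j\ge3$. On $S_2$ it is $Q\mapsto AQA^*$. By our standing assumption, the eigenvalue $1$ of this map is semisimple, with spectral projection $\Pi$. Extend $\Pi$ by zero on the higher moments.

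The implicit function theorem solves
$$\Pi S=q,\qquad(1-\Pi)\big(S-\mathcal F(S,\theta)-e\big)=0$$
uniquely near the origin, with an analytic solution $S=\Sigma(q,\theta,e)$. The linear part of $\mathcal F$ commutes with $\Pi$ for every $\theta$, so $\Sigma=q+O(|q|^2+|e|)$. Define
$$B(q,\theta)=\Pi\mathcal F(\Sigma(q,\theta,0),\theta)-\theta^2q .$$
Applying $\Pi$ to (6) expresses $\tau q+B(q,\theta)$ as an analytic function of $(q,\theta,e)$ that vanishes at $e=0$. This proves (10). It also proves (11), by Lemma 3 and the bound $\Delta q=O(\Delta s)$.

It remains to find the part of $\mathcal F_2$ that is quadratic in $S_2$. For a pair of children with messages $v,w$, the terms of bidegree $(2,2)$ in $(L-Z)^{\otimes2}/Z$ are
$$(vw-\pi(vw))^{\otimes2}-\langle v,w\rangle(v\otimes w+w\otimes v).$$
When $S_2=q$, each message has covariance $\theta^2q/d$. Take expectations, sum over the $\binom d2$ pairs, and use that $P_\zeta$ kills constants. This gives (9). □

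### C. Existence of small fixed points

Suppose $f\in\mathcal E$ and a statistic $T$ satisfies $\mathbb E[T\mid X_0]=f(X_0)$. Then $\mathbb E[Tm]=f$, so the Cauchy–Schwarz inequality gives
$$S_2\succeq ff^*/\mathbb E|T|^2.\tag{12}$$

**Lemma 5.** *For $\tau>0$, every block of $\Pi S_2(\mu^-_\theta)$ is at least $c\tau$, where $c>0$ is a constant.*

*Proof.* We use the linear statistic of [1]. Let $f\in V_\zeta$ be a unit vector, and let $\lambda=\theta\zeta/\sqrt d$. Put
$$T=\eta^{-1}(d\lambda)^{-h}\sum_uf(X_u),$$
where the sum is over the revealed vertices at depth $h$. This statistic is unbiased for $f(X_0)$. Decomposing it into martingale increments, level by level, gives
$$\mathbb E|T|^2\le C\sum_{i\le h}\theta^{-2i}+C\theta^{-2h}/\eta .$$
Apply (12), let $h\to\infty$, and then let $\eta\to0$. □

**Lemma 6.** *For small $\sigma>0$ and $0\le\eta\le\sigma^2$, there are $\theta$ and a symmetric fixed point of $\mathcal T_{\theta,\eta}$ with $\sigma\le s\le2\sigma$. Moreover, $\theta\to1$ as $\sigma\to0$.*

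*Proof.* First let $\eta>0$. Let $\vartheta(s)$ equal $\theta_+$ for $s\le\sigma$, equal $0$ for $s\ge2\sigma$, and be linear in between. By the Schauder–Tychonoff theorem, the map $\mu\mapsto\mathcal T_{\vartheta(s(\mu)),\eta}\mu$ has a symmetric fixed point. Put $\theta=\vartheta(s)$.

Proposition 1 and Lemma 5 give $s\ge c\tau$, which rules out $s\le\sigma$. If $s\ge2\sigma$, then $\theta=0$ and $s=O(\eta)$, which is also impossible. Letting $\eta\to0$ along a subsequence covers $\eta=0$ and preserves the bound $s\ge c\tau$.

Finally, (6) with $n=4$ gives $S_2=\theta^2AS_2A^*+O(s^2)$. This excludes limit points $\theta<1$ as $\sigma\to0$, and $s\ge c\tau$ excludes limit points $\theta>1$. □

### D. A quadratic estimator

In this subsection $\gamma>1$. The maximizer in Definition 1 may be singular, so the absolute error in (10) is too crude for our purpose. We construct exactly unbiased estimators instead. Products of conditionally independent unbiased estimators are again unbiased, and their variances involve only second moments.

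Let $q$ attain $\gamma$. Diagonalize its blocks to write $q=\sum_ae_ae_a^*$, where $e_a\in V_{\zeta_a}$ and $\kappa_a=\|e_a\|^2>0$. Vectors in the same block are orthogonal. The inequality in Definition 1 says that, for each $\zeta$,
$$\sum_{a,b}P_\zeta(e_ae_b)\,\big(P_\zeta(e_ae_b)\big)^*\ \succeq\ 2\gamma\sum_{c:\,\zeta_c=\zeta}\kappa_ce_ce_c^* .$$
Recall that $UU^*\succeq U'U'^*$ implies $U'=UK$ for some contraction $K$. Hence there are matrices $K^c$ such that the functions $h_c=\sum_{a,b}K^c_{ab}e_ae_b$ satisfy
$$P_{\zeta_c}h_c=\sqrt{2\gamma\kappa_c}\,e_c,\qquad\Big\|\sum_{c:\,\zeta_c=\zeta}z_cK^c\Big\|_{\rm HS}^2\le\sum_{c:\,\zeta_c=\zeta}|z_c|^2.\tag{13}$$
Symmetrizing each $K^c$ preserves (13), so we take them symmetric.

An *estimator of level $N$* at a vertex $u$ is a vector $T_u$, computed from the observations in the subtree of $u$, such that
$$\mathbb E[T_{u,a}\mid X_u]=e_a(X_u),\qquad\operatorname{Var}\Big(\sum_az_aT_{u,a}\,\Big|\,X_u\Big)\le N$$
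for all complex unit vectors $z$.

**Lemma 7.** *There are $\ell$ and $N_0$ such that the following holds for all $\theta$ near $1$ and all $N\ge N_0$. From estimators of level $N$ at depth $\ell$, one can construct an estimator of level $\theta^{-2\ell}N-1$ at the root.*

*Proof.* First let $\theta=1$, and put $\lambda_a=\zeta_a/\sqrt d$. For a vertex $w$ at depth $j$ define
$$Y_{w,a}=(d\lambda_a)^{j-\ell}\sum_uT_{u,a},\qquad W_{w,c}=\frac1{d(d-1)}\sum_{w'\ne w''}\sum_{a,b}K^c_{ab}\frac{Y_{w',a}}{\lambda_a}\frac{Y_{w'',b}}{\lambda_b}.$$
Here $u$ runs over the descendants of $w$ at depth $\ell$, and $w',w''$ run over the children of $w$ (when $j<\ell$). Given $X_w$, the means of these statistics are $e_a(X_w)$ and $h_c(X_w)$.

We remove the unwanted components of $h_c$ by combining several depths. Let $p_\zeta$ be a polynomial of degree at most $r$ with $p_\zeta(M)=P_\zeta$. Define $\omega_{c,j}$ by
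$$p_{\zeta_c}(y)\sum_{i<\ell-r}(y/\lambda_c)^i=\sum_{j<\ell}\omega_{c,j}(y/\lambda_c)^j .$$
These numbers are bounded uniformly in $\ell$, and they equal $1$ for $r\le j<\ell-r$. By (13), the statistic
$$R_c=\sum_{j<\ell}\omega_{c,j}(d\lambda_c)^{-j}\sum_{w\text{ at depth }j}W_{w,c}$$
has conditional mean $(\ell-r)\sqrt{2\gamma\kappa_c}\,e_c(X_0)$. Therefore
$$T_{0,c}=\Big(1-\frac{(\ell-r)\beta\gamma\kappa_c}N\Big)Y_{0,c}+\frac{\alpha_c}NR_c,\qquad\alpha_c=\beta\sqrt{\gamma\kappa_c/2},$$
is unbiased for $e_c(X_0)$.

Fix a unit vector $z$ and put $\kappa=\sum_c\kappa_c|z_c|^2$. Given the labels down to depth $\ell$, the errors $\xi_u=T_u-(e_a(X_u))_a$ are independent and centered. So the parts of $\sum_cz_cT_{0,c}$ of degrees $0$, $1$ and $2$ in these errors are uncorrelated. We bound their variances given $X_0$. Below, $O(1)$ is uniform in $\ell$ and $N$.

*Degree 0.* Put $f_i=\sum_cz_c\zeta_c^{-i}e_c$. Summing martingale increments, the variance is
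$$\sum_{i=1}^\ell\big(M^i|f_i|^2-M^{i-1}|Mf_i|^2\big)(X_0)+O_\ell(1/N).$$
Now $M^i\to\mathbf 1\pi$ geometrically, and $Mf_i=f_{i-1}/\sqrt d$. Cross terms between different blocks form bounded geometric sums. The variance is thus $\ell\beta\kappa+O(1)+O_\ell(1/N)$.

*Degree 1.* Put $g_a=z_a(d\lambda_a)^{-\ell}$, so that $\sum_a|g_a|^2=d^{-\ell}$. The coefficient of $\xi_{u,a}$ is
$$g_a+N^{-1}\big(-(\ell-r)\beta\gamma\kappa_ag_a+g'_{u,a}\big),$$
where $g'_u$ comes from $R$.

The ancestor $w$ of $u$ at depth $j$ contributes to $g'_u$ a linear form in the degree-zero parts of the $Y_{w''}$, with deterministic coefficients $O(d^{-\ell/2})$. Those parts have conditional means $O(d^{-j/2})$. Summing over $j$ gives $\mathbb E[g'_u\mid X_0]=O(d^{-\ell/2})$.

The variance is at most $N$ times the expected sum of the squared moduli of all the coefficients. There are $d^\ell$ vertices $u$, so this bound equals $N-2\ell\beta\gamma\kappa+O(1)+O_\ell(1/N)$.

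*Degree 2.* Each pair of vertices at depth $\ell$ occurs in exactly one $W_w$, so different $w$ contribute uncorrelated terms. The error part of $(Y_{w',a}/\lambda_a)_a$ has covariance at most $dN$. For a symmetric matrix $K$, the degree-two part of the corresponding $W_w$ thus has variance at most
$$\binom d2\frac{4(dN)^2\|K\|_{\rm HS}^2}{d^2(d-1)^2}=\frac{2N^2}\beta\|K\|_{\rm HS}^2 .$$
By (13), the total is at most
$$\frac2\beta\sum_{j<\ell}\Big\|\sum_cz_c\alpha_c\omega_{c,j}\zeta_c^{-j}K^c\Big\|^2_{\rm HS}\le\ell\beta\gamma\kappa+O(1).$$

The three bounds add up to
$$N-\ell\beta(\gamma-1)\kappa+O(1)+O_\ell(1/N).$$
Since $\kappa\ge\min_c\kappa_c>0$, we can choose $\ell$, and then $N_0$, so that this is at most $N-2$ for all $N\ge N_0$.

For $\theta$ near $1$, replace $\lambda_a$ by $\theta\lambda_a$, and choose $p_\zeta$ continuously in $\theta$ with $p_\zeta(M_\theta)=P_\zeta$. The leading term $N$ becomes $\theta^{-2\ell}N$. With $\ell$ fixed, every other term in the three bounds is continuous in $\theta$, uniformly in $N\ge N_0$. □

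### E. Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1(b).* Noiseless leaves provide estimators of level $N_0$. Choose $\theta<1$ near $1$ with $(\theta^{-2\ell}-1)N_0\le1$. By Lemma 7, level $N_0$ is then maintained through any number of blocks. By (12), reconstruction is possible.

Now let $\theta=1$. Leaves seen with probability $\eta>0$ provide estimators of some finite level. Each block lowers the level by one until it reaches $N_0$. Leftover depth is absorbed at the bottom using the linear statistics $Y_w$. So for all large $h$, (12) bounds the information below by a positive constant independent of $\eta$. This proves robust reconstruction and $I(\mu^-_1)>0$. Monotonicity in $\theta$ completes the proof. □

*Proof of Theorem 1(a).* **Continuity.** We claim that non-trivial fixed points with $s,|\tau|$ small and $\eta\le s^3$ have $\tau>0$ and $\tau\asymp s$.

Equations (9) and (10) give $\tau=O(s)$. Suppose $\tau/s\to t\le0$ along a sequence with $s\to0$. A limit point $\hat q$ of $q/s$ is nonzero and positive semidefinite, and satisfies
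$$\tfrac12\Pi(\hat q\circ\hat q)=\Pi(\hat q^2)-t\hat q/\beta\succeq\Pi(\hat q^2).$$
This contradicts $\gamma<1$ and proves the claim.

Apply Lemma 6 with $\eta=\sigma^3$. By the claim, the resulting fixed point $\mu$ has a parameter $\theta_\sigma>1$. It dominates $\mu^-_\theta$ for all $\theta\le\theta_\sigma$. Since $\sigma$ is arbitrary, $s(\mu^-_\theta)\to0$ as $\tau\to0^+$.

Also $\mathcal T_1\mu\preceq\mu$. Hence $\mathcal T_1^h\mu$ decreases to a small fixed point at $\tau=0$, which is trivial by the claim. As $\mu\succeq(1-\eta)\delta_0+\eta\iota$, robust reconstruction fails at $\tau=0$.

**The covariance.** By (9), (10) and Lemma 5, every limit point of $\beta q/\tau$ under $\mu^-_\theta$ is a definite solution of (2).

Put $H_\zeta(q)=\frac12P_\zeta(q\circ q)P_\zeta^*$. By the Schur product theorem, this map is positive and monotone on $q\succeq0$. A definite solution has $q_\zeta^2-q_\zeta=H_\zeta(q)\succeq0$, and therefore
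$$q_\zeta=\tfrac12+\big(\tfrac14+H_\zeta(q)\big)^{1/2}.$$
Let $q,q'$ be two definite solutions, and let $t$ be minimal with $q'\preceq tq$. If $t>1$, operator monotonicity of the square root gives $q'_\zeta\preceq tq_\zeta-\frac{t-1}2$ in every block, contradicting minimality. So $q'\preceq q$, and by symmetry $q'=q$. Lemma 2 and (1) now give the Gaussian limit and (3).

**Equality of the fixed points.** Suppose $\mu^+_1=\delta_0$. Then $s(\mu^+_\theta)\to0$, and $\mu^+_\theta\succeq\mu^-_\theta$. The preceding argument gives $\beta q/\tau\to q_*$ for both laws.

Suppose $\Delta s>0$ along a sequence $\tau\to0^+$, and divide the second relation in (11) by $\tau\Delta s$. A limit point $\delta\succeq0$ of $\Delta q/\Delta s$ has trace one and satisfies
$$\Lambda\delta\triangleq\delta+\Pi(q_*\circ\delta-q_*\delta-\delta q_*)=0 .$$
By (2), $\Lambda q_*=-q_*$. Let $t>0$ be minimal with $w=tq_*-\delta\succeq0$. Then some block $w_\zeta$ has a nonzero null vector $f\in V_\zeta$.

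The quadratic form of $(\Lambda w)_\zeta$ at $f$ equals that of $P_\zeta(q_*\circ w)P_\zeta^*$, which is nonnegative. But $\Lambda w=-tq_*$, a contradiction. So $\Delta s=0$. Laws that are comparable in the convex order and have equal second moments coincide. □

*Proof of Proposition 2.* (i) Clearly $\gamma\ge t$. Let $q'$ attain $\gamma$, scaled as far up as possible subject to $q'\preceq q$. By the Schur product theorem, $\gamma q_\zeta'^2\preceq tq_\zeta^2$. Taking square roots gives $\sqrt\gamma\,q'\preceq\sqrt t\,q$, so $\gamma\le t$.

(ii) Here $\Pi$ is an orthogonal projection and $\Pi(q^2)=q^2$. Let $t$ be the stated maximum. Taking the trace of the inequality in Definition 1 against $q$ gives $\gamma\le t$.

At a maximizer of the quotient, the first-order conditions say that $w=2tq^2-\Pi(q\circ q)$ satisfies $w\succeq0$ and $\operatorname{tr}(wq)=0$. So $w$ vanishes on the range of $q$. Since $w\preceq2tq^2$, it also vanishes on the kernel of $q$. Thus $w=0$ and $\gamma\ge t$. □

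## IV. Higher-Order Corrections

### A. Scalar channels

*Proof of Theorem 2.* A symmetric fixed point has $q=xq_0$ with $x\sim s/D$. Put $b(x,\theta)=\operatorname{tr}B(xq_0,\theta)/D$. For $\eta\le s^{n/2}$, Lemma 4 and its proof give
$$\tau+b(x,\theta)/x=O(s^{n/2-1}),\qquad s=\operatorname{tr}\Sigma_2(xq_0,\theta,0)+O(s^{n/2}).$$
Both $b/x$ and $\Sigma_2$ are analytic, and $b/x=O(x)$. The implicit function theorem eliminates $x$ and gives (4) when $n\ge2k+4$. The coefficients do not depend on $n$, because Lemma 6 supplies arbitrarily small fixed points.

The value of $a_1$ follows from (9) and Proposition 2(i). If $a_k$ is the first nonzero coefficient, then
$$b(x,\theta)=-a_kD^kx^{k+1}+O(x^{k+2}+|\tau|x^2).\tag{14}$$

Suppose $a_k<0$. The fixed points of Lemma 6 with $\eta=0$ have $\tau<0$, so reconstruction is possible there. For small $\tau>0$, (4) excludes small non-trivial symmetric fixed points, while $\mu^-_\theta$ is non-trivial by Lemma 5. This proves (b).

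Suppose $a_k>0$. The fixed points of Lemma 6 with $\eta=\sigma^{n/2}$ have $\tau>0$. As in Theorem 1(a), it follows that $s(\mu^-_\theta)\to0$. The asymptotics now follow from (4), (1), and Lemmas 2 and 5.

Finally, suppose also that $\mu^+_1=\delta_0$, and compare a non-trivial symmetric fixed point with $\mu^+_\theta$. Both are small, so both satisfy $a_k(Dx)^k\sim\tau$. Between their two values of $x$, the derivative of $\tau x+b(x,\theta)$ is $-(k+o(1))\tau$, by (14) and analyticity. Then (11) gives $\tau\Delta s=O(s^{n/2-1}\Delta s)$. For large $n$ this forces $\Delta s=0$, so the two fixed points coincide. □

### B. Channels with a prescribed exponent

*Proof of Theorem 3.* Let $H_j$ be the orthonormal Hermite polynomials. Put
$$f(y)=y,\qquad g=\sum_{j=1}^kc_jH_j,$$
where $c_1=1$ and $c$ is near $\mathbf 1=(1,\dots,1)$. Let $\pi$ be the $r$-point Gauss–Hermite law, which has the standard Gaussian moments up to order $2r-1$. Define
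$$M(y,y')=\pi(y')\big(1+d^{-1/2}f(y)g(y')\big).$$
For $r>k$ and large $d$, this is a positive channel with stationary law $\pi$. Since $A=f\langle\cdot,g\rangle$ and $\langle f,g\rangle=1$, it has one simple critical eigenvalue. We have $\Pi S_2=xff^*$ with $x=\mathbb E\langle m,g\rangle^2$.

**Step 1: the recursion at infinite degree.** For independent $X\sim\pi$ and $G\sim\mathcal N(0,1)$, let
$$\psi_c(x)=\mathbb E\big[\mathbb E[g(X)\mid\sqrt xX+G]^2\big].$$
For Gaussian $X$, Mehler's formula gives $\psi^\infty_c(x)=\sum_jc_j^2(x/(1+x))^j$. In particular,
$$\psi^\infty_{\mathbf 1}(x)=x-x\Big(\frac x{1+x}\Big)^k.\tag{15}$$
We claim that, for large $r$,
$$\psi_c(x)=\psi_c^\infty(x)+O(x^{k+2}),\qquad\psi_{\mathbf 1}(x)<x\quad\text{for all }x>0.\tag{16}$$

Put $x=t^2$. The posterior is proportional to $\pi(y)\exp(tGy+t^2Xy-t^2y^2/2)$. So each $t$-derivative of $\psi_c(t^2)$ is the expectation of a fixed polynomial in $t$, $G$, $X$ and finitely many conditionally independent posterior samples (compare [18]).

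Each sample has marginal law $\pi$. By Hölder's inequality, the first $2k+4$ derivatives are bounded on $[0,1]$ in terms of finitely many moments of $\pi$. At $t=0$ they are polynomials in such moments. This proves the first part of (16), uniformly in large $r$. With (15), it also proves the second part on an interval $(0,x_0]$ independent of $r$.

Next, let $\varphi$ be the Gaussian density. Then
$$\psi_{\mathbf 1}(x)=\int\frac{\mathbb E[g(X)\varphi(y-\sqrt xX)]^2}{\mathbb E[\varphi(y-\sqrt xX)]}\,dy .$$
As $r\to\infty$, the integrand converges pointwise to its Gaussian counterpart. So does its upper bound $\mathbb E[g(X)^2\varphi(y-\sqrt xX)]$, whose integral is $k$ for every large $r$ and in the limit. Generalized dominated convergence gives $\psi_{\mathbf 1}\to\psi^\infty_{\mathbf 1}$.

These functions are monotone, so the convergence is uniform on $[x_0,k]$. For $x>k$ we have $\psi_{\mathbf 1}(x)\le k<x$. This proves (16). Fix such an $r$.

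**Step 2: tuning at finite degree.** Put $\epsilon=d^{-1/2}$ and $\theta=1$. The right side of (5) equals $(1+\epsilon^2J)^{1/\epsilon^2}$, where
$$J=\sum_{U\subseteq\{1,\dots,j\},\ |U|\ge2}\epsilon^{|U|-2}\,\mathbb E\prod_{a\in U}(Am)(x_a)$$
is linear in $S$. This has two consequences.

First, the coefficients of these polynomials in $S$ are dominated by those of a fixed exponential. For large $d$ we may also take $|\cdot|=\|\cdot\|$. So Lemma 1 and (6) hold uniformly in $d$ and $c$.

Second, $\mathcal F$ extends analytically in $(S,c,\epsilon)$ to $\epsilon=0$. So the reduction (10) is uniform as well, and
$$b(x,1)=\sum_{j\ge2}b_j(c,\epsilon)x^j$$
is jointly analytic. We take $n=2k+4$.

At $\epsilon=0$, the expressions (5) are the moments of $L=\exp(\sqrt x\,Gf-xf^2/2)$. Hence $b(x,1)=\psi_c(x)-x+O(x^{k+2})$ there. By (15) and (16), at $(c,\epsilon)=(\mathbf 1,0)$ we have
$$b_2=\dots=b_k=0,\qquad b_{k+1}=-1 .$$
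At that point the Jacobian of $(b_2,\dots,b_k)$ with respect to $(c_2,\dots,c_k)$ is triangular, with diagonal entries $2$. So for large $d$ we can choose $c=c(d)\to\mathbf 1$ with $b_2=\dots=b_k=0$ and $b_{k+1}<-\frac12$.

For this channel the first nonzero coefficient in (4) is $a_k>0$. Moreover, by (10) there is $s_0>0$, independent of $d$, such that $\mathcal T_1$ has no fixed point with $0<s\le s_0$.

**Step 3: excluding large fixed points.** Consider $\mu^+_1$ as $d\to\infty$, along a subsequence on which $x\to x_*$. We have $v_i=d^{-1/2}\langle m_i,g\rangle f$, where the scalars $\langle m_i,g\rangle$ are centered and uniformly bounded.

By the central limit theorem, $L$ converges in law to $\exp(\sqrt{x_*}Gf-x_*f^2/2)$. Its second moments are bounded by (5). So the fixed point equation $x=\mathbb E[\langle L,g\rangle^2/Z]$ passes to the limit and gives $x_*=\psi_{\mathbf 1}(x_*)$. By (16), $x_*=0$.

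It follows that $L\to1$ and $s(\mu^+_1)\to0$. By Step 2, $\mu^+_1=\delta_0$ for large $d$. Monotonicity in $\theta$ and Theorem 2(a) complete the proof. □

### C. Potts and equal-input channels

*Proof of Corollary 1.* Here the critical eigenspace is all of $\mathcal E$, and $q_0(x,y)=\mathbf 1\{x=y\}/\pi(x)-1$. Proposition 2(ii) gives
$$\gamma\ge\frac{\sum_x\pi(x)^{-1}-3r+2}{2(r-1)}\ge\frac{r-2}2 .$$
The second inequality is strict unless $\pi$ is uniform. For uniform $\pi$, Proposition 2(i) gives $\gamma=(r-2)/2$. Claims (i) and (ii) now follow from Theorem 1, with $q_*=2q_0$ in (ii).

For (iii) we compute $a_2$. Corresponding cubic terms appear in [10], [12]. Identify $\mathcal X$ with $\mathbb Z_2^2$, with nontrivial characters $\chi_1,\chi_2,\chi_3$. For a small symmetric fixed point, put
$$x=s/3,\qquad a=\mathbb E\langle v_1,\chi_1\rangle^2=\theta^2x/d,\qquad p=\mathbb E\prod_{j=1}^3\langle v_1,\chi_j\rangle .$$
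By (10), $p=O(s^2)$. Write $L_j=\langle L,\chi_j\rangle$ and $d_j=\binom dj$.

Expand (5) at three points. Each contributing child either places one nontrivial character on two of the points, with weight $a$, or places three distinct nontrivial characters on the three points, with weight $p$. Collecting the required characters gives
$$\begin{aligned}\mathbb EL_1^2&=da+2d_2a^2+7d_3a^3+O(s^4),\\ \mathbb EL_1^2(Z-1)&=2d_2a^2+8d_2ap+42d_3a^3+O(s^4),\\ \mathbb EL_1L_2L_3&=dp+6d_2a^2+O(s^3).\end{aligned}$$
To check the coefficient $42$, let the third point correspond to $Z$, and record how many children use the pairs $12$, $13$, $23$. The patterns $(1,1,1)$, $(1,2,0)$, $(1,0,2)$, $(0,2,1)$, $(0,1,2)$ contribute $12,9,9,6,6$.

By Lemma 2, to leading order the $v_i$ are independent $\mathcal N(0,aI_3)$ vectors in the character basis, and $Z-1$ is $\sum_{i<j}\langle v_i,v_j\rangle$. Wick's formula gives
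$$\mathbb EL_1^2(Z-1)^2=(10d_2+21d_3)a^3+o(s^3).$$

The fixed point equation for the third moment reads $d^{3/2}p=dp+6d_2a^2+o(s^2)$. Hence $p\sim3(\sqrt d+1)a^2$. The equation for the second moment is
$$x=\mathbb E[L_1^2/Z]=\mathbb E\big[L_1^2\big(1-(Z-1)+(Z-1)^2\big)\big]+O(s^4).$$
The quadratic terms cancel, and $da=(1+\tau)x$. We obtain
$$\tau x=(14d_3-10d_2)a^3+8d_2ap+o(s^3),$$
that is,
$$\tau\sim\frac{(d-1)(7d+36\sqrt d+7)}{3d^2}\,x^2 .$$
Thus $a_2>0$, and Theorem 2(a) gives $I\sim\frac32x$, as claimed.

Finally, the optimal success probability is $\frac14(1+\mathbb E\max_ym(y))$. By the Gaussian limit, it exceeds $\frac14$ by $(\frac12+o(1))\sqrt x\;\mathbb E\max(G_1,\dots,G_4)$, where the $G_i$ are independent standard Gaussians. □
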